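\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ctr}{\mathcal{C}}
\newcommand{\rng}{\mathrm{range}}

\title{Herding Linear Systems with a Polynomial Pulse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ruf, Egerstedt and Shamma showed that a set of states of a continuous time,
linear time-invariant system with unconstrained inputs is herdable exactly
when some vector in the range of the controllability matrix is positive on
that set. Their proof cites the theorem that identifies this range with the
reachable subspace. This paper gives a short, self-contained proof that does
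not need that theorem. A polynomial input is written down, and integration by
parts shows that it herds the states. Their sufficient condition for sign
herdability and their description of the herdable sets of a single input
out-branching are then recovered in a few lines each.
\end{abstract}

\section{Introduction}

Steering a system to a prescribed point means solving an equation. Steering it
past a threshold only means getting some signs right. A neuron, for example,
fires once its potential is high enough, and the value attained does not
matter. Ruf, Egerstedt and Shamma \cite{res18} formalized the second task as
\emph{herdability} for the system
\begin{equation}\label{eq:sys}
\dot{\bx}=A\bx+B\bu,
\end{equation}
with constant $A\in\mathbb{R}^{n\times n}$, $B\in\mathbb{R}^{n\times m}$ and no
constraint on the values of $\bu$. Their main theorem
\cite[Theorem~1]{res18}, on which their graph results rest, says that a set of
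states is herdable if and only if the range of the controllability matrix
$\Ctr$ contains a vector $\bk$ that is positive on the set.

Their proof, repeated in \cite{res19}, reduces the second task to the first:
it steers the system from the origin exactly to a large multiple of $\bk$. That
this can be done is quoted from \cite[Theorem~11.5]{hespanha}. Later work takes
the criterion as its starting point \cite{dpv} or puts it in dual form by
Gordan's theorem \cite{ssh}. Two kinds of argument are available for the quoted
step.

The first kind is indirect. It studies the subspace of all reachable states,
through its orthogonal complement \cite{hespanha,marbach} or its invariance
properties \cite{bm}, and concludes that a suitable input exists.

The second kind is explicit. A combination of derivatives of the Dirac impulse
moves the state by any chosen vector in the range of $\Ctr$ \cite{kailath}. When
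an ordinary pulse replaces the impulse, the state misses its target. The error
is then either sent to zero by an approximation argument \cite{pkh} or
cancelled by a time-varying correction \cite{zabczyk,jb}.

This paper borrows the differentiated pulse from the second kind of argument.
That device is classical, and the particular pulse used here appears in
\cite[Eq.~(32)]{jb}. The contribution is the observation that, for herding, the
error can be left in place: a short pulse keeps the positive entries of $\bk$
positive, and amplification does the rest. Exact steering drops out of the
proof.

Section~\ref{sec:herd} contains the whole proof. Section~\ref{sec:comp}
compares it with the arguments above, Section~\ref{sec:graph} derives two graph
results of \cite{res18}, and Section~\ref{sec:conc} concludes.

\subsection*{Notation:}
The $i$-th entry of a vector $\bk$ is $\bk_i$. For
$\X\subseteq\{1,\dots,n\}$, call $\bk$ \emph{positive on $\X$} if $\bk_i>0$
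for every $i\in\X$. The $j$-th derivative of a function $\varphi$ is
$\varphi^{(j)}$.

\section{Characterizing Herdability via a Pulse}\label{sec:herd}

This section recalls the definition from \cite{res18} and proves the criterion.
An input is any integrable function with values in $\mathbb{R}^m$.

\begin{definition}
A set of states $\X\subseteq\{1,\dots,n\}$ is \emph{herdable} if, for every
$\bx(0)\in\mathbb{R}^n$ and every $h\geq0$, some input on some finite interval
$[0,T]$ gives $\bx(T)_i\geq h$ for all $i\in\X$. The system is
\emph{completely herdable} if $\{1,\dots,n\}$ is herdable.
\end{definition}

Let $\Ctr=[B,AB,\dots,A^{n-1}B]$. Besides calculus, the proof uses only the
Cayley--Hamilton theorem and the solution formula
\begin{equation}\label{eq:sol}
\bx(T)=e^{AT}\bx(0)+\int_0^T e^{A(T-t)}B\bu(t)\,dt .
\end{equation}

\begin{theorem}[Theorem 1 of \cite{res18}]\label{th:main}
A set of states $\X$ of system \eqref{eq:sys} is herdable if and only if some
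$\bk\in\rng(\Ctr)$ is positive on $\X$.
\end{theorem}

\begin{proof}
(Sufficiency) Write $\bk=\sum_{j=0}^{n-1}A^jB\ba^j$ with vectors
$\ba^0,\dots,\ba^{n-1}\in\mathbb{R}^m$. By continuity, choose $T>0$ so that
$e^{As}\bk$ is positive on $\X$ for $0\leq s\leq T$. Apply the input
\begin{equation}\label{eq:input}
\bu(t)=\gamma\sum_{j=0}^{n-1}\varphi^{(j)}(t)\,\ba^j,
\qquad \varphi(t)=t^n(T-t)^n .
\end{equation}
Since $\varphi,\dots,\varphi^{(n-1)}$ vanish at $0$ and $T$, integrating by
parts $j$ times gives
\[
\int_0^T\varphi^{(j)}(t)\,e^{A(T-t)}\,dt
=\int_0^T\varphi(t)\,e^{A(T-t)}A^j\,dt .
\]
Hence \eqref{eq:sol} becomes
\begin{equation}\label{eq:end}
\bx(T)=e^{AT}\bx(0)+\gamma\int_0^T\varphi(t)\,e^{A(T-t)}\bk\,dt .
\end{equation}
The integral is positive on $\X$, by the choice of $T$ and because $\varphi>0$
on $(0,T)$. So for any $\bx(0)$ and $h$, a large enough $\gamma$ gives
$\bx(T)_i\geq h$ for all $i\in\X$.

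(Necessity) Herd $\X$ from $\bx(0)=\mathbf{0}$ with $h=1$. The final state
$\bk$ is positive on $\X$. By Cayley--Hamilton, $\rng(\Ctr)$ contains
$A^jB\bv$ for all $j\geq0$ and $\bv\in\mathbb{R}^m$. Being a closed subspace,
it contains every $e^{As}B\bv$, and therefore the integral in \eqref{eq:sol},
which is $\bk$.
\end{proof}

\begin{corollary}\label{cor:all}
System \eqref{eq:sys} is completely herdable if and only if $\rng(\Ctr)$
contains a vector whose entries are all positive.
\end{corollary}

The input \eqref{eq:input} is a polynomial, and only its gain $\gamma$ depends
on $\bx(0)$ and $h$. The theorem is therefore unchanged if inputs are required
to be piecewise continuous, or smooth.

The argument of \cite{res18} allows the final time $t_f>0$ to be prescribed,
and so does this one. Take $T\leq t_f$, hold $\bu=\mathbf{0}$ until time
$t_f-T$, and start the pulse from the state reached then.

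As an example, take $a,b>0$ and the uncontrollable system
\[
\dot{\bx}=\begin{bmatrix}0&0&0\\-a&0&0\\-b&0&0\end{bmatrix}\bx
+\begin{bmatrix}1\\0\\0\end{bmatrix}u .
\]
Here $\bk=B-AB=(1,a,b)^{\top}$ is positive, so \eqref{eq:input} reads
$u=\gamma(\varphi-\varphi')$. Since $\varphi$ is symmetric about $T/2$,
Equation~\eqref{eq:end} with $\bx(0)=\mathbf{0}$ gives
\[
\bx(T)=\gamma\left(\int_0^T\varphi(t)\,dt\right)
\begin{bmatrix}1\\a(1-T/2)\\b(1-T/2)\end{bmatrix}.
\]
For $\gamma>0$ this is never a multiple of $\bk$, yet it is positive whenever
$T<2$. It is not positive when $T\geq2$, so the pulse does have to be short.

\section{Comparison with Reachability Based Proofs}\label{sec:comp}

The necessity argument above is the usual one, and the final scaling by
$\gamma$ is that of \cite{res18}. The saving lies in what precedes the scaling.
Let $\mathcal{R}$ be the set of states reachable from the origin in time $T$.
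To be self-contained, the proof in \cite{res18} must also establish
$\rng(\Ctr)\subseteq\mathcal{R}$. Three short ways to do so are the following.

\emph{By duality} (as in \cite[Theorem~1.3]{marbach}). One checks that
$\mathcal{R}$ is a subspace, takes $\mathbf{z}\perp\mathcal{R}$, tests against
inputs to get $\mathbf{z}^{\top}e^{At}B\equiv0$, differentiates repeatedly to
get $\mathbf{z}^{\top}\Ctr=0$, and passes to orthogonal complements. To obtain
an input, one then solves an equation in the Gramian.

\emph{By invariance} (in the style of \cite{bm}). One checks that
$\mathcal{R}$ is a subspace and, by delaying inputs, that it contains each step
response at all times up to $T$. Being closed, it contains their derivatives of
every order, among them the columns of $\Ctr$. This exhibits no input that
reaches $\bk$.

\emph{By an exact steering formula} (\cite[Eqs.~(30)--(32)]{jb}, stated there
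for controllable systems). One multiplies the pulse by $e^{A(t-T)}\bk$, applies
a right inverse of $\Ctr$, differentiates the resulting blocks, and integrates
by parts. Without controllability, one must also check that $e^{A(t-T)}\bk$
stays in $\rng(\Ctr)$ and invert $\Ctr$ on that subspace.

The first two reason about the set of all inputs, while the sufficiency proof in
Section~\ref{sec:herd} evaluates a single one. The third is the closest.
Equation~\eqref{eq:input} is that formula with the correcting factor
$e^{A(t-T)}$ deleted. The coefficients become constants supplied by the
hypothesis, so the right inverse and the invariance of $\rng(\Ctr)$ are no
longer needed. In their place stands the fact that a continuous function which
is positive at $0$ is positive near $0$. The argument never shows that $\bk$
itself is reachable, and herdability does not require this.

\section{Graph Based Consequences}\label{sec:graph}

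For completeness, this section deduces the two graph results announced in the
abstract of \cite{res18}. The deductions are condensed from that paper and are
not needed for Theorem~\ref{th:main}.

The graph of \eqref{eq:sys} has an edge of weight $A_{i,l}$ from state $l$ to
state $i$, and an edge of weight $B_{i,j}$ from input $j$ to state $i$, whenever
these entries are nonzero. The weight of a walk is the product of its edge
weights, and its length is its number of edges. Let $\mathcal{P}_d^j$ and
$\mathcal{N}_d^j$ be the sets of states reached from input $j$ by some walk of
length $d$ with positive and with negative weight, respectively. Expanding the
matrix product gives
\begin{equation}\label{eq:walk}
(A^{d-1}B)_{i,j}=\sum_{\pi}\mathrm{weight}(\pi),
\end{equation}
where $\pi$ runs over the walks of length $d$ from input $j$ to state $i$.

\begin{theorem}[Theorem 5 of \cite{res18}]
Suppose each state lies in $\mathcal{P}_d^j\cup\mathcal{N}_d^j$ for some pair
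$(j,d)$ for which one of these two sets is empty. Then every system with the
same edges and edge signs is completely herdable.
\end{theorem}

\begin{proof}
Fix such a system, a state $i$ and its pair $(j,d)$. By \eqref{eq:walk}, column
$j$ of $A^{d-1}B$, or its negative, has nonnegative entries and is positive at
$i$. By Cayley--Hamilton this vector lies in $\rng(\Ctr)$, even if $d>n$. Sum
these vectors over $i$ and apply Corollary~\ref{cor:all}.
\end{proof}

The graph is an \emph{input rooted out-branching} if there is one input and
exactly one walk from it to each state. The index $j$ is then omitted.

\begin{theorem}[Theorem 6 and Corollary 2 of \cite{res18}]
In an input rooted out-branching, the herdable sets are exactly the subsets of
the unions $\bigcup_{d=1}^n\X_d$ with
$\X_d\in\{\mathcal{P}_d,\mathcal{N}_d,\emptyset\}$. The largest has
$\sum_{d=1}^n\max(|\mathcal{P}_d|,|\mathcal{N}_d|)$ elements.
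\end{theorem}

\begin{proof}
Let the walk to state $i$ have length $d_i$ and weight $w_i\neq0$. Being
unique, it repeats no node, so $d_i\leq n$. By \eqref{eq:walk},
$(\Ctr\bv)_i=w_i\bv_{d_i}$ for $\bv\in\mathbb{R}^n$. Some $\bv$ makes these
numbers positive for all $i\in\X$ exactly when, for each $d$, the weights $w_i$
with $i\in\X$ and $d_i=d$ share a sign. Theorem~\ref{th:main} gives the first
claim. The second follows because the sets $\mathcal{P}_d,\mathcal{N}_d$,
$1\leq d\leq n$, are pairwise disjoint.
\end{proof}

\section{Conclusion}\label{sec:conc}

The herdability criterion of \cite{res18} can be proved without determining the
reachable subspace. Coefficients that express a positive vector through the
columns of $\Ctr$ also serve as the coefficients of a herding input, once each
power of $A$ is replaced by the corresponding derivative of a short pulse.

\begin{thebibliography}{99}

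\bibitem{res18} S.~F. Ruf, M.~Egerstedt, and J.~S. Shamma, ``Herdable systems
over signed, directed graphs,'' in \emph{American Control Conference}, 2018,
arXiv:1804.04230.

\bibitem{res19} S.~F. Ruf, M.~Egerstedt, and J.~S. Shamma, ``Herdability of
linear systems based on sign patterns and graph structures,''
arXiv:1904.08778, 2019.

\bibitem{hespanha} J.~P. Hespanha, \emph{Linear Systems Theory}. Princeton
University Press, 2009.

\bibitem{dpv} G.~De~Pasquale and M.~E. Valcher, ``Algebraic and graph-theoretic
conditions for the herdability of linear time-invariant systems,''
arXiv:2108.01579, 2021.

\bibitem{ssh} ``Structural sign herdability of linear time-invariant systems:
theory and design for arbitrary network structures,'' arXiv:2511.07054, 2025.

\bibitem{marbach} F.~Marbach, ``Time-iteration methods for controllability,''
arXiv:2602.19272, 2026.

\bibitem{bm} G.~Basile and G.~Marro, \emph{Controlled and Conditioned
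Invariants in Linear System Theory}. Prentice Hall, 1992.

\bibitem{kailath} T.~Kailath, \emph{Linear Systems}. Prentice-Hall, 1980.

\bibitem{pkh} A.~Pantelous, N.~Karcanias, and G.~Halikias, ``Approximating
distributional behaviour of LTI differential systems using Gaussian function
and its derivatives,'' \emph{International Journal of Control}, vol.~85, no.~7,
pp.~830--841, 2012.

\bibitem{zabczyk} J.~Zabczyk, \emph{Mathematical Control Theory: An
Introduction}. Birkh\"auser, 1992.

\bibitem{jb} M.~T. Johnsson and D.~Burgarth, ``Open loop linear control of
quadratic Hamiltonians with applications,'' arXiv:2304.11776, 2023.

\end{thebibliography}
\end{document}
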